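# A SHARP FLUCTUATION INEQUALITY FOR COMPOUND MULTIVARIATE EMPIRICAL PROCESSES OF ADAPTED OBSERVATIONS WITH DOMINATED VARIANCE

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* The fluctuation inequality of Einmahl and Ruymgaart (1986) is extended from i.i.d. to adapted observations, on the event that their conditional second moment measure is dominated by a fixed finite measure. For jumps bounded from above, the new bound has Bennett's exact exponent, contains the "missing factor", and is uniform in the sample size. At lattice levels, and when the dominating measure is not too large, it is attained up to a factor $C^d$. A version for unbounded jumps is also proved. Under a Bernstein condition and density bounds, strong limit bounds follow for the weighted process and for the numerator of a regression estimator.

*AMS subject classification:* 60E15, 60G42, 60F15, 62G08.

*Key words and phrases:* Compound empirical process, martingale, fluctuation inequality, missing factor, regression function estimation.

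## 1. Introduction

The compound empirical process attaches a random jump $Y_i$ to each observation $X_i\in\mathbb R^d$. Einmahl and Ruymgaart (1986), henceforth ER (1986), bounded its fluctuations over all subrectangles of a rectangle. Their bound has the form of Bennett's (1962) inequality, with three unspecified constants. It requires i.i.d. observations, bounded jumps and a continuous law for $X_i$.

For the ordinary i.i.d. process, Einmahl (1987) obtained Bennett's exponent up to a factor $1-\varepsilon$. Talagrand (1994) obtained Hoeffding's exponent, with a polynomial factor in front, for Vapnik–Chervonenkis classes. The inequalities of Bousquet (2002) and Klein and Rio (2005) cover bounded jumps and independent data. They are centred at the expected supremum, and removing this centring costs a factor that grows with the level.

For adapted data, a single rectangle is covered by Freedman's (1975) inequality. Uniformity over rectangles fails without a further condition, even for $d=1$; see Rakhlin, Sridharan and Tewari (2015). The bracketing inequalities of van de Geer (1995) and Nishiyama (2000) give uniformity, but not the exact exponent. Haghtalab, Roughgarden and Shetty (2021) and Mineiro and Howard (2023) treat bounded conditional densities, and Hultberg, Zachariah and Ribeiro (2026) construct data-dependent bands. Their rates carry a logarithm of the sample size.

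We work on the event that the conditional second moment measure is dominated by a fixed measure. For jumps bounded above, Theorem 2.1 gives the exact exponent and the correct factor in front of it. This factor has two parts. One is the missing factor in the sense of Talagrand (1995). The other is a polynomial of degree $2d$ in the excess mass of the dominating measure. Theorem 2.3 shows that both parts are needed, at lattice levels and for moderate excess mass. Theorem 2.2 treats unbounded jumps. These results are in Section 2. Strong convergence is considered in Section 3 and regression in Section 4.

Several ideas are borrowed. Comparison with a Poisson variable through truncated powers follows Bentkus (2004) and Pinelis (2014); we prove the form we need, in which the jumps are bounded before centring. Chaining with brackets goes back to Ossiander (1987), and cells whose size depends on the level appear in Talagrand (1994). Bracketing numbers of boxes were studied by Gnewuch (2008). The lower bound uses bisection, as in Haghtalab et al. (2021), with noisy answers, as in Feige et al. (1994).

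## 2. Basic inequality and assumptions

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be random vectors in $\mathbb R^d\times\mathbb R$, adapted to a filtration $(\mathcal F_i)$. Let $P_i$ be the conditional law of $(X_i,Y_i)$ given $\mathcal F_{i-1}$, and let $E_{i-1}$ denote the corresponding conditional expectation. We assume that $E_{i-1}|Y_i|<\infty$ a.s. For a Borel function $g(x,y)$ put

$$A_n(g)=\sum_{i=1}^n\int g\,dP_i,\qquad W_n(g)=\sum_{i=1}^n g(X_i,Y_i)-A_n(g),$$

and for a Borel set $B\subset\mathbb R^d$ put

$$W_n\{B\}=W_n(y1_B(x)),\qquad V_n\{B\}=A_n(y^21_B(x)).\tag{2.1}$$

The compound empirical process is $U_n^*=n^{-1/2}W_n$. For i.i.d. data it is the process of ER (1986), and $V_n=nV$ with $V\{B\}=EY_1^21_B(X_1)$.

A rectangle is a product of $d$ intervals of any kind. The letters $R$ and $S$ always denote rectangles. By "$V_n\le G$ on $R$" we mean that $V_n\{B\}\le G\{B\}$ for every Borel set $B\subset R$. Probabilities are outer probabilities where necessary. *The symbols $C$ and $c$ denote positive absolute constants, which may change from line to line.*

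We write $\Pi_s$ for a Poisson variable with mean $s$, and $Z_s=\Pi_s-s$. Further, $\phi(u)=e^u-1-u$ and

$$\psi(u)=2u^{-2}\int_0^u\log(1+x)\,dx .$$

Given $\lambda,v,b>0$ and $\kappa\ge1$, define

$$H=\frac{\lambda^2}{2v}\,\psi\Big(\frac{b\lambda}{v}\Big),\qquad \beta=\frac{\lambda^2}{v+b\lambda},\qquad \mathcal B=\frac{\big(1+(\kappa-1)\beta/d\big)^{2d}}{(1+\beta)^{1/2}}\;e^{-H}.\tag{2.2}$$

**Theorem 2.1 :** *Fluctuation inequality. Fix $R$ and a non-random measure $G$ with $G\{R\}\le\kappa v$. Let $\mathcal E$ be the event that, for some $n\ge1$ and some $S\subset R$,*

$$W_n\{S\}\ge\lambda,\qquad V_n\{S\}\le v,\qquad V_n\le G\text{ on }R,\qquad \max_{i\le n}Y_i1_R(X_i)\le b.\tag{2.3}$$

*Then*

$$P(\mathcal E)\le C^d\,\mathcal B.\tag{2.4}$$

If $v=G\{R\}$, the second condition in (2.3) follows from the third. We may then take $\kappa=1$, and the bound is $C^d(1+\beta)^{-1/2}e^{-H}$. Lower deviations are handled by changing the sign of the $Y_i$.

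*Proof :* Put $m=2d$. Steps 1 and 2 deal with a single martingale. Steps 3 and 4 pass from single martingales to all rectangles.

*Step 1.* We show that if $\xi\le1$ and $E\xi^2\le s<\infty$, then

$$E(\xi-E\xi-t)_+^4\le E(Z_s-t)_+^4\qquad\text{for all } t\in\mathbb R.\tag{2.5}$$

Let $\sigma^2=\operatorname{var}\xi$, $\mu=\max(0,-E\xi)$ and $u=1+\mu$. By Jensen's inequality, (2.5) holds if $\sigma=0$, and its right side increases with $s$. So we may assume that $\sigma>0$ and $s=\sigma^2+\mu^2$.

Put $a=\sigma^2/u$. Let $\eta$ equal $u$ with probability

$$p=\frac{\sigma^2}{\sigma^2+u^2}=\frac{s-\mu^2}{1+s+2\mu},$$

and $-a$ otherwise. Then $\eta$ has mean $0$ and variance $\sigma^2$. The function $(x-t)_+^4$ has a nonnegative third derivative. On $(-\infty,u]$ it therefore lies below the quadratic that is tangent to it at $-a$ and meets it at $u$. Since $\xi-E\xi\le u$, it is enough to prove that

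$$D(t)=E(Z_s-t)_+^4-E(\eta-t)_+^4\ge0 .$$

This is clear for $t\ge u$.

Let $-a\le t<u$, so that $E(\eta-t)_+^4=p(u-t)^4$. With $x=\mu/s$, the law of $1+\Pi_{s+\mu}$ has density $\ell(j)=(j/s)e^{-\mu}(1+x)^{j-1}$ with respect to that of $\Pi_s$. Hence $E\,\ell(\Pi_s)(Z_s-t)=u-t$, and Hölder's inequality gives

$$(u-t)^4\le\big(E\,\ell(\Pi_s)^{4/3}\big)^3\,E(Z_s-t)_+^4.$$

Put $s'=s(1+x)^{4/3}$ and $\gamma=\mu^2/s<1$. Direct summation gives

$$E\,\ell(\Pi_s)^{4/3}=e^{s'-s-4\mu/3}\,E\big((1+\Pi_{s'})/s\big)^{1/3}.$$

Taylor's formula gives $s'\le s+4\mu/3+2\gamma/9$. By Jensen's inequality,

$$\big(E\,\ell(\Pi_s)^{4/3}\big)^3\le\frac{1+s'}{s}\,e^{2\gamma/3}\le\frac{1+s+2\mu}{s}\,e^{8\gamma/9}\le\frac{1+s+2\mu}{s(1-\gamma)}=\frac1p .$$

Thus $D(t)\ge0$.

Finally let $t<-a$. We have $EZ_s^3=s$ and $E\eta^3=ua(u-a)$, so

$$\begin{aligned}-\tfrac14D'(t)&\ge E(Z_s-t)^3-E(\eta-t)^3=s-ua(u-a)-3t\mu^2\\&\ge(\mu^2-a\mu+a^2)+\mu a^2+2a\mu^2\ge0 .\end{aligned}$$

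Hence $D(t)\ge D(-a)\ge0$, and (2.5) is proved.

*Step 2.* Let $\xi_i\le1$ be adapted and conditionally integrable. Put $M_n=\sum_{i\le n}(\xi_i-E_{i-1}\xi_i)$ and $Q_n=\sum_{i\le n}E_{i-1}\xi_i^2$. We show that, for $\theta,w>0$ and $z\in\mathbb R$,

$$P\big(\exists n:\ \theta M_n\ge z,\ \phi(\theta)Q_n\le w\big)\le8(1+w)^{-1/2}e^{w-z}.\tag{2.6}$$

Let $s=w/\phi(\theta)$, $f(x)=(1+(\theta x-z)/4)_+^4$ and $f_a(x)=Ef(x+Z_a)$. Since $Q_n$ is predictable, (2.5) shows that $f_{s-Q_n}(M_n)1\{Q_n\le s\}$ is a nonnegative supermartingale. As $f_a\ge f$, it reaches the level $1$ on the event in (2.6). The probability is therefore at most

$$Ef(Z_s)=e^{w-z}\,E\,q\big(\theta(\Pi_\Lambda-s)-z\big),\qquad\text{where }\Lambda=se^\theta,\quad q(x)=(1+x/4)_+^4e^{-x}.$$

The function $q$ is unimodal, with maximum $1$ and integral $24e^4/4^4<6$. Its sum over an arithmetic progression of span $\theta$ is thus at most $7/\min(1,\theta)$. No atom of $\Pi_\Lambda$ exceeds $\Lambda^{-1/2}$, and

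$$w=\Lambda\int_0^\theta ue^{-u}\,du\le\Lambda\min(1,\theta)^2 .$$

So the last expectation is at most $\min(1,7w^{-1/2})\le8(1+w)^{-1/2}$.

*Step 3.* Let $\Gamma$ be a finite measure on $\mathbb R^d$ and let $\varepsilon>0$. We construct pairs of Borel sets $S_k^-\subset S_k^+$, called brackets, indexed by certain $k\in\{0,1,\ldots\}^m$. Every rectangle will satisfy $S_k^-\subset S\subset S_k^+$ for some $k$, and with $|k|=k_1+\dots+k_m$,

$$\Gamma\{S_k^+\setminus S_k^-\}\le m\varepsilon,\qquad\Gamma\{\mathbb R^d\setminus S_k^+\}\ge\varepsilon|k|.\tag{2.7}$$

For each of the $m$ coordinate directions, let $\mathcal H_l$ be the family of open and closed half-spaces facing that direction, together with $\emptyset$ and $\mathbb R^d$. The complement of $S$ is $E_1\cup\dots\cup E_m$ with $E_l\in\mathcal H_l$. Start with $T_0=\mathbb R^d$. Given $T_{l-1}$, let

$$k_l=\lfloor\Gamma\{E_l\cap T_{l-1}\}/\varepsilon\rfloor .$$

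Let $E_l^-$ and $E_l^+$ be the intersection and the union of all members of $\mathcal H_l$ that give this same value, and put $T_l=T_{l-1}\setminus E_l^-$. These sets depend on $S$ only through $k_1,\ldots,k_l$. Both $E_l^-$ and $E_l^+$ are limits of monotone sequences of such members, so

$$\varepsilon k_l\le\Gamma\{E_l^-\cap T_{l-1}\}\le\Gamma\{E_l^+\cap T_{l-1}\}\le\varepsilon(k_l+1).$$

Take $S_k^+=T_m$ and $S_k^-=\mathbb R^d\setminus\bigcup_lE_l^+$. The difference $S_k^+\setminus S_k^-$ is covered by the sets $(E_l^+\setminus E_l^-)\cap T_{l-1}$. The complement of $S_k^+$ is the disjoint union of the sets $E_l^-\cap T_{l-1}$. This proves (2.7).

*Step 4.* This step will be used twice, so we state it generally. Let $\rho(u)=u^2\varrho(u)$, with $\varrho$ positive and nondecreasing on $\mathbb R$, and put $\Gamma_n\{B\}=A_n(\rho(y)1_B(x))$. Call a Borel function $g$ *admissible* if $-K|y|\le g(x,y)\le y_+$ for some constant $K$. Let $\omega$ be positive and nonincreasing on $[0,\infty)$, with $e^{w/2}\omega(w)$ nondecreasing. Suppose that

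$$P\big(\exists n:\ W_n(g)\ge z,\ A_n(\rho\circ g)\le w\big)\le e^{w-z}\omega(w)\tag{2.8}$$

for all admissible $g$, all $w>0$ and all real $z$. We claim that, if $h>0$, $\Delta\ge0$ and $\Gamma$ is a non-random measure with $\Gamma\{\mathbb R^d\}\le h+\Delta$, then

$$P\big(\exists n,S:\ W_n\{S\}\ge z,\ \Gamma_n\{S\}\le h,\ \Gamma_n\le\Gamma\big)\le C^d(1+\Delta/d)^{2d}e^{h-z}\omega(h).\tag{2.9}$$

We first build trees of brackets. The roots, at level $0$, are the brackets of Step 3 with $\varepsilon=1/4$. Suppose that a bracket $(S^-,S^+)$ at level $j-1$ satisfies $\Gamma\{S^+\setminus S^-\}\le m4^{-j}$. Apply Step 3 to the restriction of $\Gamma$ to $S^+\setminus S^-$, with $\varepsilon=4^{-j-1}$. By (2.7), every index that occurs has $|k|\le4m$. So we obtain at most

$$\tau=\binom{5m}{m}\le(5e)^m$$

brackets $(T^-,T^+)$. The children of $(S^-,S^+)$ are those pairs $(S^-\cup T^-,\,S^+\cap T^+)$ that enclose at least one rectangle. Every rectangle $S$ then has a branch $(S_{(j)}^-,S_{(j)}^+)_{j\ge0}$ of nested brackets enclosing it, and the sets $D_j=S_{(j)}^+\setminus S_{(j)}^-$ satisfy $\Gamma\{D_j\}\le m4^{-j-1}$.

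Now let $n$ and $S$ realize the event in (2.9), and let $k$ index the root of the branch of $S$. Put $h_k=h-(|k|/4-\Delta)_+$, which is nonnegative by (2.7). Both parts of (2.7) together give

$$\Gamma_n\{S_{(0)}^+\}\le\min\big(h+m/4,\ h+\Delta-|k|/4\big)\le h_k+m/4.\tag{2.10}$$

Writing $y=y_+-y_-$, define

$$u_j(x,y)=y_+1_{S_{(j)}^+}(x)-y_-1_{S_{(j)}^-}(x),\qquad g_j=u_0+2^j(u_j-u_{j-1})\quad(j\ge1).$$

The $u_j$ decrease to a limit $u_\infty\ge y1_S(x)$, which differs from $y1_S(x)$ only when $x\in\bigcap_jD_j$. This set is $\Gamma_n$-null and $\rho(y)>0$ for $y\ne0$, so $A_n(u_\infty)=A_n(y1_S)$. By dominated convergence,

$$z\le W_n\{S\}\le W_n(u_\infty)=\sum_{j\ge1}2^{-j}W_n(g_j).$$

Since $\sum_{j\ge1}2^{-j}(j-2)=0$, there is a $j\ge1$ with

$$W_n(g_j)\ge z+(j-2)\log(2\tau).\tag{2.11}$$

Because $u_j\le u_{j-1}$, the function $g_j$ is admissible. Where $g_j\neq u_0$ we have $x\in D_{j-1}$, and there $g_j=(1-2^j)y$ if $y>0$ and $g_j=2^jy$ if $y<0$. In both cases $g_j\le y$ and $|g_j|\le2^j|y|$, whence $\rho(g_j)\le4^j\rho(y)$. With (2.10) this gives

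$$A_n(\rho\circ g_j)\le\Gamma_n\{S_{(0)}^+\}+4^j\Gamma\{D_{j-1}\}\le h_k+5m/4.\tag{2.12}$$

For given $k$ and $j$, the function $g_j$ belongs to a non-random list of at most $\tau^j$ functions. Apply (2.8) to (2.11) and (2.12) for each of them. The probability in (2.9) is then at most

$$\sum_k\sum_{j\ge1}\tau^j(2\tau)^{2-j}e^{h_k+5m/4-z}\omega(h_k)\le4\tau^2e^{5m/4}\,e^{h-z}\omega(h)\sum_ke^{-(|k|/4-\Delta)_+/2}.$$

Put $a=m/(2m+\Delta)\le1/2$. Since $e^{-x_+/2}\le e^{-ax}$ for all real $x$, the last sum is at most

$$e^{a\Delta}(1-e^{-a/4})^{-m}\le e^m(1+4/a)^m=e^m(9+4\Delta/m)^m .$$

This proves (2.9).

*Step 5.* By scaling, take $b=1$. Replace $Y_i$ by $\min(Y_i,1)1_R(X_i)$, and $G$ by its restriction to $R$. For $n$ and $S$ as in (2.3), this leaves the observed sum unchanged and does not increase its compensator or $V_n$. So we may assume that $Y_i\le1$ and $R=\mathbb R^d$. Put

$$\theta=\log\Big(1+\frac\lambda v\Big),\qquad h=v\phi(\theta)=\int_0^\lambda\frac{u\,du}{v+u}.\tag{2.13}$$

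Then $\theta\lambda-h=H$ and $\beta/2\le h\le\beta$.

Apply Step 4 to the jumps $\theta Y_i$, with $\rho(u)=\phi(\theta)u^2/\theta^2$ and $\omega(w)=8(1+w)^{-1/2}$. For admissible $g$ the variables $\xi_i=g(X_i,\theta Y_i)/\theta$ are at most $1$, so (2.8) is just (2.6). Taking $\Gamma=\phi(\theta)G$, $z=\theta\lambda$ and $\Delta=(\kappa-1)h$ in (2.9) gives (2.4). Q.E.D.

For unbounded jumps, $V_n$ is replaced by the measure $\Psi_{n,\theta}\{B\}=A_n(\phi(\theta y)1_B(x))$.

**Theorem 2.2 :** *Unbounded jumps. Let $\theta,h,\lambda>0$ and $\kappa\ge1$. Let $\Gamma$ be a non-random measure with $\Gamma\{R\}\le\kappa h$. Then*

$$P\big(\exists n,\ S\subset R:\ W_n\{S\}\ge\lambda,\ \Psi_{n,\theta}\{S\}\le h,\ \Psi_{n,\theta}\le\Gamma\text{ on }R\big)\le C^d\Big(1+\frac{(\kappa-1)h}{d}\Big)^{2d}e^{h-\theta\lambda}.\tag{2.14}$$

*Proof :* Apply Step 4 to the jumps $\theta Y_i1_R(X_i)$, with $\rho=\phi$ and $\omega=1$. The function $\phi(u)/u^2$ is positive and increasing. Since $\int e^g\,dP_i\le\exp\int(g+\phi\circ g)\,dP_i$, the sequence $\exp(W_n(g)-A_n(\phi\circ g))$ is a nonnegative supermartingale. This gives (2.8). Q.E.D.

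For independent observations, $V_n$ and $\Psi_{n,\theta}$ are non-random and increase with $n$. They can therefore serve as their own dominating measures, with $\kappa=1$.

**Corollary 2.1 :** *Let the $(X_i,Y_i)$ be independent, with arbitrary laws and $E|Y_i|<\infty$. Let $\lambda>0$.*

(a) *If $|Y_i|\le b$ and $\sigma^2=n^{-1}V_n\{R\}>0$, then*

$$P\Big(\max_{k\le n}\sup_{S\subset R}\frac{|W_k\{S\}|}{n^{1/2}}\ge\lambda\Big)\le C^d\Big(1+\frac{\lambda^2}{\sigma^2+b\lambda n^{-1/2}}\Big)^{-1/2}\exp\Big(\frac{-\lambda^2}{2\sigma^2}\,\psi\Big(\frac{b\lambda}{n^{1/2}\sigma^2}\Big)\Big).$$

(b) *Let $Z$ be the centred compound Poisson variable whose Lévy measure is the sum of the laws of $Y_i1_R(X_i)$, $i\le n$. Then*

$$P\Big(\max_{k\le n}\sup_{S\subset R}W_k\{S\}\ge\lambda\Big)\le C^d\inf_{\theta>0}e^{-\theta\lambda}Ee^{\theta Z}.$$

A supremum that is not attained is handled by letting the level increase to $\lambda$. Part (a) contains Theorem 1.1 of ER (1986), with their constants $A=1/2$ and $B=b$.

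For a dependent example, let $|Y_i|\le1$, and let the conditional laws of the $X_i$ have densities at most $\kappa$ with respect to a fixed probability measure $\pi$. Take $v=N$ and $G=N\kappa\pi$. Since $\beta\le2H$, we have $\mathcal B\le(8\kappa)^{2d}e^{-H/2}$. Together with the trivial bound $2N$, this shows that with probability at least $1-\alpha$,

$$\max_{n\le N}\sup_S|W_n\{S\}|\le C\big(N(d\log(e\kappa)+\log(1/\alpha))\big)^{1/2}.$$

No factor $\log N$ appears.

We next show that the whole expression $\mathcal B$ is of the right order.

**Theorem 2.3 :** *Sharpness. Suppose that $v/b^2+\lambda/b$ is an integer and that $\log\kappa\le1+(\beta/d)^{1/3}$. Then there are $R$ and $G$ as in Theorem 2.1, and an adapted sequence with $Y_i\in\{0,b\}$, such that*

$$P(\mathcal E)\ge c^d\,\mathcal B.$$

*For $\kappa=1$ the sequence may be taken i.i.d., with $X_i$ uniform on the unit cube.*

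*Proof :* Take $b=1$, $R=\mathbb R^d$ and $m=2d$, and let $\theta$ and $h$ be as in (2.13). Put $\nu=v+\lambda=ve^\theta$ and $L=(\kappa-1)h/m$. It suffices to show that

$$P(\mathcal E)\ge c^d(1+L)^m(1+h)^{-1/2}e^{-H}.\tag{2.15}$$

*Step 1.* A *trial of size $w$* at a point $x$ is a run of $M$ observations with $X_i=x$ and independent Bernoulli$(w/M)$ jumps. It adds mass $w$ at $x$ to $V_n$. Its *count*, the sum of the jumps, tends to $\Pi_w$ in total variation as $M\to\infty$. We shall use finitely many trials, with sizes from a finite list, so we may compute with Poisson counts.

Stirling's formula gives, for integers $j\ge1$,

$$P(\Pi_\Lambda=j)\ge e^{-1}j^{-1/2}\exp\big(-(j-\Lambda)^2/\Lambda\big).\tag{2.16}$$

Let $\mathcal J$ be the set of integers in $[\nu,\ \nu+\min(1/\theta,\nu^{1/2})]$. Since $h=\nu\int_0^\theta ue^{-u}du\ge\nu\min(1,\theta)^2/(2e)$, we have

$$\#\mathcal J\ge\min\big(\max(1,1/\theta),\,\nu^{1/2}\big)\ge c\,\big(\nu/(1+h)\big)^{1/2}.\tag{2.17}$$

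Now $P(\Pi_v=j)=e^{-H-\theta(j-\nu)}P(\Pi_\nu=j)$. By (2.16) and (2.17), a single trial of size $v$ gives

$$P(\mathcal E)\ge c(1+h)^{-1/2}e^{-H}.$$

The same holds if its points $X_i$ are i.i.d. uniform on the unit cube, with $G$ equal to $v$ times their law. This proves (2.15) whenever $L$ is at most an absolute constant $L_0$, and in particular when $\kappa=1$.

*Step 2.* Let $L>L_0$, and choose the integer $J$ with $16\cdot2^J\le L<32\cdot2^J$. We have $L\le\kappa h/m$ and $\log\kappa\le1+(4h/m)^{1/3}$. So, for $L_0$ large enough,

$$J\ge1,\qquad4J(J+1)\le h/(2m),\qquad\nu\ge h\ge144m.\tag{2.18}$$

On each of the $m$ coordinate half-axes, place sites at distances $s=1,\ldots,2^J-1$ from the origin. A site has *height* $i$ if $2^{i-1}$ is the largest power of $2$ dividing $s$. Give such a site $G$-mass $8i/\phi(\theta)$, and give the origin mass $v$. Each half-axis has $2^{J-i}$ sites of height $i$, so

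$$G\{R\}\le v+16\cdot2^Jm/\phi(\theta)\le\kappa v.$$

For $t\in\{0,\ldots,2^J-1\}^m$, let $S_t$ be a rectangle that contains the origin and exactly the first $t_l$ sites of the $l$-th half-axis, for each $l$.

On each half-axis, select a value $\hat t_l$ by bisection. To answer the question "is $\hat t_l\ge s$?", perform a trial at site $s$ whose size $w$ is the $G$-mass of that site. Answer yes if the count is more likely under $\Pi_{we^\theta}$ than under $\Pi_w$. The bisection visits one site of each height. By (2.18), the trials on one half-axis have total size at most $v/(2m)$.

Let $v_t\le v/2$ be the total size of the trials that lie in $S_t$ when $\hat t=t$. Finish with a trial of size $v-v_{\hat t}$ at the origin. At the final time $n$ we have $V_n\le G$ and $V_n\{S_{\hat t}\}=v$. If $K_t$ denotes the total count in $S_t$, then $\mathcal E$ occurs whenever $K_{\hat t}\ge\nu$.

*Step 3.* Let $Q_t$ be the law under which the means of all trials in $S_t$ are multiplied by $e^\theta$. On $\{\hat t=t\}$ we have $dP/dQ_t=e^{-H-\theta(K_t-\nu)}$. Therefore

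$$P(\mathcal E)\ge e^{-H-1}\sum_tQ_t(\hat t=t,\ K_t\in\mathcal J).\tag{2.19}$$

Under $Q_t$, draw independent counts in advance at all sites other than the origin. The probability of a wrong answer at a site of height $i$ is at most the Hellinger affinity of the two Poisson laws. Since $2(e^{\theta/2}-1)^2\ge\phi(\theta)$, this affinity is

$$\exp\big(-w(e^{\theta/2}-1)^2/2\big)\le\exp(-w\phi(\theta)/4)=e^{-2i}.$$

So the events $\{\hat t_l=t_l\}$, which are independent, each have probability at least $1/2$.

Let $\zeta_l$ be the sum of the $Q_t$-centred counts at those sites of the $l$-th half-axis that lie in $S_t$ and on the bisection path to $t_l$. Its second moment is at most $\nu/(2m)$, and hence at most $\nu/m$ given $\hat t=t$. Given $\hat t=t$, the sum $\zeta=\sum_l\zeta_l$ thus has second moment at most $m\nu$. So $|\zeta|\le(2m\nu)^{1/2}$ with conditional probability at least $1/2$.

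On this event, the count at the origin is conditionally Poisson with mean $\Lambda=e^\theta(v-v_t)\in[\nu/2,\nu]$. For $j\in\mathcal J$, we have $K_t=j$ when that count equals the integer $\Lambda+j-\nu-\zeta$. This integer is within $3(m\nu)^{1/2}\le\nu/4$ of $\Lambda$. By (2.16) and (2.17),

$$Q_t(\hat t=t,\ K_t\in\mathcal J)\ge2^{-m-1}\,\#\mathcal J\;e^{-18m-1}(2\nu)^{-1/2}\ge c^m(1+h)^{-1/2}.$$

The sum in (2.19) has $2^{Jm}\ge(L/32)^m$ terms, and (2.15) follows. Q.E.D.

*Remarks.* (i) The factor in (2.4) must grow exponentially with $d$. Let $X_1,\ldots,X_{2d}$ be the unit coordinate vectors and their negatives, and let the $Y_i$ be independent fair signs. Rectangles pick out every subset of these points. With $b=\kappa=1$, $v=2d$, $G=V_{2d}$ and $\lambda=d$, we get $P(\mathcal E)\ge1/2$, whereas $\mathcal B\le e^{-d/5}$.

(ii) Theorem 2.3 concerns the worst case for given parameters. Individual laws may have smaller tails. We do not determine the best value of $C$.

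(iii) Domination by a fixed measure is a real restriction. It generally fails when $X_i$ is $\mathcal F_{i-1}$-measurable and has a continuous law, as in a pure autoregression.

The applications use the following condition.

*Assumption 2.1 :* The $X_i$ take values in $I^d=(0,1]^d$. There are a constant $b>0$ and a non-random measure $V$ on $I^d$, with Lebesgue density between constants $c_1>0$ and $c_2<\infty$, such that almost surely

$$\int|y|^p1_B(x)\,dP_i\le\tfrac12\,p!\,b^{p-2}\,V\{B\}$$

for all $i$, all integers $p\ge2$ and all Borel sets $B$.

Assumption 1.1 of ER (1986), with i.i.d. data, implies this condition. Assumption 2.1 also allows dependence and unbounded jumps.

## 3. Strong convergence

We first put Theorem 2.2 in a convenient form.

**Corollary 3.1 :** *Let Assumption 2.1 hold, let $NV\{R\}\le\kappa v$, and let $\beta$ be as in (2.2). Then*

$$P\big(\exists n\le N,\ S\subset R:\ NV\{S\}\le v,\ |W_n\{S\}|\ge\lambda\big)\le C^d\big(1+(\kappa-1)\beta/d\big)^{2d}e^{-\beta/2}.\tag{3.1}$$

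*Proof :* Take $\theta=\lambda/(v+b\lambda)$. Expanding $\phi$ in a power series shows that, for $n\le N$ and for either sign of the jumps,

$$\Psi_{n,\theta}\le\Gamma:=\frac{N\theta^2}{2(1-b\theta)}\,V .$$

Apply (2.14) with $h=v\theta^2/(2(1-b\theta))=\beta/2$, and note that $\theta\lambda=\beta$. Q.E.D.

For $t\in I^d$ write $R(t)=\prod_j(0,t_j]$, $V(t)=V\{R(t)\}$ and $U_n^*(t)=U_n^*\{R(t)\}$.

**Theorem 3.1 :** *Strong convergence. Let Assumption 2.1 hold, and let $na_n/\log\log n\to\infty$. Then*

$$\limsup_{n\to\infty}\ \sup_{\{V(t)\ge a_n\}}\frac{|U_n^*(t)|}{(V(t)\log\log n)^{1/2}}\le(2(d+1))^{1/2}\quad a.s.\tag{3.2}$$

*Proof :* Fix $\eta\in(1,2)$, and choose $K$ with $b\eta(2(d+1)/K)^{1/2}\le\eta-1$. Consider the block $\eta^{r-1}<n\le\eta^r$. For large $r$, we have $a_n\ge K\eta^{-r}\log r$ throughout the block.

Partition $I^d$ into the cells $\prod_j(2^{-k_j-1},2^{-k_j}]$. Only $O(r^d)$ cells contain a point with $V(t)\ge K\eta^{-r}\log r$. For such a cell put $R=\prod_j(0,2^{-k_j}]$ and $\kappa=2^dc_2/c_1$. On the cell, $V\{R\}/\kappa\le V(t)\le V\{R\}$. Each relevant $t$ therefore has $\gamma/\eta<V(t)\le\gamma$ for one of a bounded number of values $\gamma=\eta^{-l}V\{R\}$. These values satisfy $\gamma\ge V\{R\}/\kappa$ and $\gamma\ge K\eta^{-r}\log r$.

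Apply (3.1) with $N=\lfloor\eta^r\rfloor$, $v=\eta^r\gamma$ and $\lambda=\eta(2(d+1)v\log r)^{1/2}$. Then $b\lambda/v\le\eta-1$, so that

$$\eta(d+1)\log r\le\beta/2\le\eta^2(d+1)\log r .$$

The total probability for the block is $O\big(r^d(\log r)^{2d}r^{-\eta(d+1)}\big)$, which is summable in $r$. By the Borel–Cantelli lemma, almost surely for all large $r$,

$$|W_n\{R(t)\}|\le\eta^2\big(2(d+1)\,nV(t)\log r\big)^{1/2}$$

for all $n$ in the block and all $t$ with $V(t)\ge a_n$. Since $\log r\sim\log\log n$, it remains to let $\eta\downarrow1$. Q.E.D.

Theorem 2.1 of ER (1986) has $a_n=\varepsilon(\log n)/n$, the norming $\log n$, and an unspecified constant. The norming and the constant in (3.2) are those known for the ordinary uniform empirical process; see Alexander (1987). Here they are obtained as an upper bound for dependent data with random jumps.

## 4. Estimation of the regression function

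Let $R_{n,t}$ be the cube with centre $t\in I^d$ and side $l_n$, where $l_n^d=n^{-\delta}$. The histogram-type regression estimator of ER (1986) is the ratio of

$$\hat\mu_n(t)=\frac1{nl_n^d}\sum_{i=1}^nY_i1_{R_{n,t}}(X_i)$$

to the same expression with $Y_i=1$. We centre the numerator at

$$\mu_n(t)=\frac{A_n(y1_{R_{n,t}}(x))}{nl_n^d},$$

which is its expectation when the data are independent. As in ER (1986), we consider only this random part of the error.

**Theorem 4.1 :** *Let Assumption 2.1 hold and let $0<\delta<1$. Then*

$$\limsup_{n\to\infty}\Big(\frac{n^{1-\delta}}{\log n}\Big)^{1/2}\sup_{t\in I^d}|\hat\mu_n(t)-\mu_n(t)|\le(2\delta c_2)^{1/2}\quad a.s.\tag{4.1}$$

*Proof :* Fix $\eta>1$. For the block $\eta^{r-1}<n\le\eta^r$, put $l^d=\eta^{-(r-1)\delta}$, so that $l\ge l_n$. Every $R_{n,t}$ lies in one of $O(l^{-d})$ fixed cubes of side $2l$. Apply (3.1) to each of these cubes, with

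$$N=\lfloor\eta^r\rfloor,\qquad v=c_2\eta^rl^d,\qquad\kappa=2^d,\qquad\lambda=\eta(2v\log l^{-d})^{1/2}.$$

Since $\delta<1$, we have $\lambda/v\to0$. Hence $\beta=O(r)$, and $\beta/2\ge\eta\log l^{-d}$ for large $r$. The total probability for the block is $O(r^{2d}l^{(\eta-1)d})$, which is summable. So, almost surely for all large $n$,

$$\sup_t|W_n\{R_{n,t}\}|\le\lambda\le\eta^2\big(2\delta c_2\,n^{1-\delta}\log n\big)^{1/2}.$$

Divide by $nl_n^d=n^{1-\delta}$ and let $\eta\downarrow1$. Q.E.D.

Theorem 3.1 of ER (1986) gives the rate $o(n^{\delta-1/2})$ for $\delta\le1/2$. For i.i.d. data, exact laws of the form (4.1) are known; see Stute (1984) and Einmahl and Mason (2000). Theorem 4.1 shows that their upper half persists for adapted observations satisfying Assumption 2.1, without any mixing or stationarity condition.
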